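# Hidden Resets Replace Invertibility: The Sharp Threshold and Minimax Regret of Online Long-Short Term Disentanglement

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for separating the long-term and short-term states of a time series usually assume that observations can be inverted to recover the states. This fails even when a single exchange rate has two latent causes. We show that unknown interventions can replace invertibility. Let the long-term state change with probability $\eta$ per step, and let an independent short-term state be reset with probability $\theta$ at hidden times. The dynamics and state spaces are otherwise arbitrary, and each observation may be one noisy bit. We prove that the online posterior of the long-term state, represented by the distribution it induces on the observation, is identifiable in this class exactly when $\theta>2\eta$. The posterior in hindsight can be unidentifiable at any separation of the rates. We then convert any probabilistic forecaster into an online disentangler. For binary series with $m$ hidden states, $(\log n)^{11}\le m\le n^{o(1)}$, its regret over $n$ rounds is $n^{1-\omega+o(1)}$, and no algorithm has a smaller exponent. Here $\omega\in(0,1)$ is the saddle value of a harmonic measure determined by $\eta$ and $\theta$. Forecasting the same series has regret $n^{o(1)}$, so disentanglement is polynomially harder than forecasting.

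## 1 Introduction

An online forecaster has to retain what persists in a series while discarding what a sudden shock has made obsolete. Methods such as FSNet (Pham et al. 2023) do this with separate fast and slow components. Cai et al. (2025) give the separation a causal meaning in their LSTD model. There the series is generated by independent long-term and short-term states, and unknown interventions reset the latter. They state a block-wise identification result under invertible mixing, smooth densities and a linear independence condition.

Several works weaken invertibility for temporal latent variables. Chen et al. (2024) require the state to be a function of finitely many observations. Hu and Shum (2012) and Li et al. (2025) allow noise but require injective conditional-distribution operators. Results for hidden Markov models need less from the emissions, but assume that observations are independent given the state to be identified (Alexandrovich, Holzmann and Leister 2016). Appendix A discusses further work.

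These results leave the motivating example of LSTD open. In that example, one exchange rate is driven by long-term revenue and short-term duties, and tariff decisions reset the duties. One number does not determine both causes. Past observations need not determine them either, and the duties are not independent noise. The LSTD implementation has the same feature, since it uses twice as many latent coordinates as observed ones. This raises two questions: when do hidden resets alone permit disentanglement, and how quickly can it be learned online?

We answer both for long-term states that change at random times. The idea is that resets make short-term effects decay with the forecast horizon at a known minimum rate. A signed combination of forecasts at different horizons can therefore cancel them while preserving the long-term effect. Nesting such combinations recovers every moment of that effect. This gives identifiability exactly when $\theta>2\eta$ (Theorems 1 and 3), and block-wise identification with more latent than observed coordinates (Theorem 2). The best combination gives a reduction from disentanglement to forecasting (Theorem 4). Our main result is that this reduction attains the exact minimax regret exponent (Theorem 5).

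## 2 Data Generation Process with Hidden Resets

All spaces are standard Borel. Let $(S_t)_{t\in\mathbb Z}$ and $(D_t)_{t\in\mathbb Z}$ be independent stationary Markov chains, the long-term and short-term states. We observe

$$X_t=g(S_t,D_t,\varepsilon_t),\tag{1}$$

where $g$ is measurable and $(\varepsilon_t)$ is i.i.d. and independent of both chains.

As in LSTD, an intervention occurs independently at each step with probability $\theta\in(0,1)$ and redraws the short-term state. The kernel of $D$ is thus

$$P(d,\cdot)=(1-\theta)Q(d,\cdot)+\theta\nu.\tag{2}$$

We write $\pi$ for its stationary law and put $\rho=1-\theta$. The kernel of $S$ is $K$. A model is **$\eta$-slow** if

$$K=(1-\eta)I+\eta R.\tag{3}$$

The Markov kernels $Q,R$, the law $\nu$, the function $g$ and the times of all changes are unknown. Since $Q$ and $R$ are arbitrary, $\theta$ need only be a lower bound on the reset rate and $\eta$ an upper bound on the change rate.

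Latent states have no preferred coordinates, so we describe $S_t$ by its effect on the observation. Let $\mu_s$ be the law of $g(s,D_0,\varepsilon_0)$. The **long-term profile** is

$$L_t=\mu_{S_t}=\operatorname{Law}(X_t\mid S_t).$$

In the financial example, $L_t$ is the distribution of the exchange rate at today's revenue, with the duties averaged out. If distinct states have distinct laws $\mu_s$, then $L_t$ is an invertible function of $S_t$.

A **monomial** is a functional $\varphi(L)=\prod_{i=1}^jL(f_i)$, where $L(f)=\int f\,dL$ and the $f_i$ are measurable with values in $[-1,1]$. Monomials are closed under products and generate the Borel σ-field on probability measures. Their expectations therefore determine the law of a random profile.

We will use the open unit disc $\mathbb D\subset\mathbb C$ and two closed discs,

$$F=\{|z|\le\rho\},\qquad G=\{|z-(1-\eta)|\le\eta\}.$$

They are disjoint exactly when $\theta>2\eta$.

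## 3 Disentanglement without Invertible Mixing

Two models are *observationally equivalent* if they give $(X_t)$ the same law. Spectra of kernels are taken on the bounded measurable functions.

**Theorem 1 (Identification of the Long-Term Profile).** *Consider two observationally equivalent models following (1)–(2), and assume:*

- *A1 (Separated Time Scales). Both long-term kernels have their spectra in a compact set $\Lambda$, and $F$ lies in the unbounded component of $\mathbb C\setminus\Lambda$.*

*Then, for all $t_0\le t_1$, the models give the same joint law to*

$$\big((L_t)_{t\le t_0},\ X_{t_0:t_1},\ (L_t)_{t\ge t_1}\big).$$

*In particular, they agree on the law of $(L_t)$ and on the online posterior $\operatorname{Law}(L_t,L_{t+1},\dots\mid X_{\le t})$.*

A1 holds with $\Lambda=G$ for all $\eta$-slow models when $\theta>2\eta$. It also holds for finite long-term chains whose eigenvalues all have modulus above $1-\theta$, including deterministic seasonal cycles.

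**Proof Sketch.** The operator that averages out $D$ is a limit of polynomials in the joint transition operator, and the polynomials do not depend on the model. Inserting this operator between observations has the effect of observing the same $S_t$ repeatedly with fresh short-term states. Such repeated observations determine the moments of $L_t$. See Appendix B.2.

**Theorem 2 (Block-Wise Identification of Both States).** *Consider two observationally equivalent $\eta$-slow models with $\theta>2\eta$, ergodic long-term chains and $X_t=g(S_t,D_t)$. Assume that both satisfy:*

- *A2 (Distinct Profiles). The map $s\mapsto\mu_s$ is injective.*
- *A3 (Partial Invertibility). For each $s$, the map $d\mapsto g(s,d)$ is injective.*
- *A4 (Distinct Transitions). The map $d\mapsto P(d,\cdot)$ is injective.*

*Then there are measurable maps $h_s,h_d$, invertible up to null sets, such that $(h_s(S_t),h_d(D_t),X_t)_t$ has the law of the second model's process $(S'_t,D'_t,X'_t)_t$.*

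**Proof Sketch.** The pair $(L_t,X_t)$ is now a Markov chain, and Theorem 1 identifies its kernel. The remaining ambiguity is a relabelling of $D$ that depends on $S$, which independence and A4 exclude. See Appendix B.3.

**Theorem 3 (Limits of Identification).**

1. *If $\theta\le2\eta$, there are observationally equivalent $\eta$-slow models with two hidden states, such that $L_t=\delta_{X_t}$ in one and $L_t$ is uniform on $\{-1,1\}$ in the other.*
2. *For every $\eta\in(0,1/2)$ and $\theta\in(0,1)$, there are observationally equivalent finite $\eta$-slow models that disagree on $\operatorname{Law}(L_0\mid X_{-2:1})$. They can be chosen with the same $K$ and the same injective map $s\mapsto\mu_s$.*

The examples are in Appendix B.4.

**Discussion of the Identification Results.** The threshold $\theta>2\eta$ is exact. Above it, the law of the data determines what can be believed about the long-term state in real time. It need not determine how that belief should be revised one step later.

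**Separated Time Scales.** A1 does not restrict $g$ at all. It cannot be weakened to $\Lambda\cap F=\varnothing$. Indeed, an i.i.d. sequence can be viewed as short-term noise or as a coordinate of a deterministic shift, whose spectrum lies on the unit circle. A1 does exclude the compact kernels that arise from diffusions, so Theorem 1 does not contain the smooth setting of LSTD. Section 4.4 treats slowly diffusing states approximately.

**Partial Invertibility.** A2 and A3 allow more latent than observed coordinates. They always hold for $X_t=S_t+D_t$ in $\mathbb R^k$. They also hold for the scalar series $X_t=S_{t,1}+e^{S_{t,2}}D_t$ when $D_t$ is nonconstant. Some condition like A4 is needed, because an i.i.d. $D$ can be relabelled by any measure-preserving map depending on $S$.

## 4 Online Disentanglement from Forecasts

### 4.1 Model Overview

Fix a monomial $\varphi$. After seeing $X_{1:t}$, the learner outputs an estimate $\hat y_t$ of $y_t=\varphi(L_t)$. It never observes $y_t$. Its competitor knows the model and outputs $y_t^*=\mathbb E[y_t\mid X_{1:t}]$. The regret is

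$$\operatorname{Reg}_n=\sum_{t=1}^n\mathbb E\big[(\hat y_t-y_t)^2-(y^*_t-y_t)^2\big]=\sum_{t=1}^n\mathbb E(\hat y_t-y_t^*)^2.$$

Suppose $0<2\eta<\theta<1$. Let $u$ be the bounded harmonic function on $\mathbb D\setminus(F\cup G)$ with boundary value $1$ on the unit circle and $0$ on $\partial F\cup\partial G$, the point $1$ excepted. Equivalently, $u(z)$ is the probability that planar Brownian motion started at $z$ leaves $\mathbb D$ before hitting either disc. Define

$$\omega=\omega(\eta,\theta)=\max_{\rho\le x\le1-2\eta}u(x)\in(0,1).\tag{4}$$

### 4.2 Pseudo-Labels for the Long-Term State

For a disc $B$ with centre $z_0$ and radius $r_0$, write

$$|p|_B=\sum_k|p^{(k)}(z_0)|\,r_0^k/k!.$$

This norm dominates $\sup_B|p|$.

**Lemma 1 (Horizon Weights).** *For every $b\in(0,\omega)$ there are a constant $C$ and real polynomials $p_N$, $N\ge0$, of degree at most $C(N+1)$, with*

$$|p_N|_F+|p_N-1|_G\le Ce^{-bN},\qquad |p_N|_{\mathbb D}\le Ce^{(1-b)N}.$$

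Put $q_0=p_0$ and $q_l=p_l-p_{l-1}$, and let $q_{l,k}$ be the coefficient of $z^k$ in $q_l$. The pseudo-label for $\varphi(L)=\prod_{i=1}^jL(f_i)$ is

$$\Phi_t=\sum_{l_1+\dots+l_j\le N}\ \sum_{k_1,\dots,k_j\ge0}\ \prod_{i=1}^j q_{l_i,k_i}\,f_i(X_{t+k_1+\dots+k_i}).\tag{5}$$

For $j=1$ this is a weighted sum of $f_1(X_t),f_1(X_{t+1}),\dots$, with the coefficients of $p_N$ as weights.

A *forecaster* is a probability law $\hat{\mathbb P}$ for $X_{1:2n}$, or equivalently a sequence of one-step predictive distributions. Its cumulative excess log loss is $\operatorname{KL}(\mathbb P\|\hat{\mathbb P})$. Our learner outputs the forecast of the pseudo-label,

$$\hat y_t=\hat{\mathbb E}[\Phi_t\mid X_{1:t}].\tag{6}$$

**Theorem 4 (Forecasting Implies Disentanglement).** *Let $0<2\eta<\theta<1$ and $0<a<b<\omega$. There is $C=C(\eta,\theta,a,b,j)$ with the following property. For $n\ge C$ and $1\le r\le n$, use (6) with $N=\lceil\frac12\log(n/r)\rceil$. Then every $\eta$-slow model with $\operatorname{KL}(\mathbb P\|\hat{\mathbb P})\le r$ satisfies*

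$$\operatorname{Reg}_n\le Cn^{1-a}r^a.$$

The constant does not depend on $g$, on the state spaces or on any mixing time. The pseudo-label looks $O(\log n)$ steps ahead. For a fixed finite alphabet, (6) therefore needs only polynomially many calls to the forecaster. The proofs are in Appendices B.5 and B.6.

### 4.3 Minimax Regret

Let $\mathcal M_m$ consist of the $\eta$-slow models in which $X_t\in\{-1,1\}$ and $(S_t,D_t)$ has at most $m$ states. Take as target the long-term level $y_t=\mathbb E[X_t\mid S_t]$.

**Theorem 5 (Minimax Regret of Online Disentanglement).** *Fix $\eta,\theta\in(0,1)$, and let $(\log n)^{11}\le m_n\le n^{o(1)}$. Then*

$$\inf_{\text{learners}}\ \sup_{\mathcal M_{m_n}}\operatorname{Reg}_n=
\begin{cases}n^{1-\omega(\eta,\theta)+o(1)},&\theta>2\eta,\\[2pt] \Theta(n),&\theta\le2\eta.\end{cases}$$

*In both cases a single forecaster has excess log loss $O(m_n^2\log n)=n^{o(1)}$ on the whole class.*

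**Proof Sketch.** The upper bound is Theorem 4 applied to a mixture forecaster. For the lower bound, we show that the trade-off in Lemma 1 is optimal. Duality then gives a slow and a fast correlation sequence that agree to within $n^{-1/2}$, although the slow one has size about $n^{-\omega/2}$. We realise them in two finite models whose observed laws are close, including all higher-order correlations. See Appendices B.7 and B.8.

**Discussion of the Exponent.** For fixed $\eta$, the exponent $1-\omega$ tends to $1$ as $\theta\downarrow2\eta$. For $2\eta<\theta\le1/2$, it lies between two absolute constant multiples of $\sqrt{\eta/\theta}$ (Appendix B.9). Frequent interventions thus make disentanglement easier, but no fixed ratio of the rates makes it as easy as forecasting.

### 4.4 Slowly Drifting States

**Proposition 1 (Approximate Identification).** *Let $K$ be arbitrary, let $\varphi(L)=\prod_{i=1}^jL(f_i)$, and put $h_i(s)=\prod_{l\ge i}\mu_s(f_l)$. For integers $k,J\ge1$ there is a function $\Phi_t$ of $X_{t:t+jkJ}$, not depending on the model, such that*

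$$\big|\mathbb E[\Phi_t\mid X_{\le t}]-\mathbb E[\varphi(L_t)\mid X_{\le t}]\big|\le j2^{jJ}\Big(k^J\max_i\|(K-I)^Jh_i\|_\infty+2\rho^k\Big).$$

Suppose that $K=e^{\epsilon\mathcal A}$ for a smooth diffusion generator $\mathcal A$ on a closed manifold, and that the $h_i$ are smooth. Then $\|(K-I)^Jh_i\|_\infty\le\epsilon^J\|\mathcal A^Jh_i\|_\infty$. Taking $k=\lceil J\log(1/\epsilon)/\theta\rceil$ gives an error $O((\epsilon\log(1/\epsilon))^J)$ for every $J$. The observations therefore determine the posterior moment up to an error smaller than every power of $\epsilon$.

## 5 Summary

Hidden resets identify the long-term profile through an arbitrary observation channel exactly when they are more than twice as frequent as long-term changes. Forecasts at several horizons recover its online posterior moments, and for the long-term level they do so at the minimax exponent $1-\omega$. The results assume stationarity and independence of the two states. The reduction is efficient for finite alphabets, but we make no efficiency claim for the mixture forecaster in Theorem 5.

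## References

- Alexandrovich, G.; Holzmann, H.; Leister, A. 2016. Nonparametric identification and maximum likelihood estimation for hidden Markov models. *Biometrika* 103.
- Balsells-Rodas, C.; et al. 2026. On the identifiability of regime-switching models with multi-lag dependencies. arXiv:2601.03325.
- Beveridge, S.; Nelson, C. 1981. A new approach to decomposition of economic time series into permanent and transitory components. *J. Monetary Economics* 7.
- Cai, R.; et al. 2025. Disentangling long-short term state under unknown interventions for online time series forecasting. *AAAI*. arXiv:2502.12603.
- Chen, G.; et al. 2024. CaRiNG: Learning temporal causal representation under non-invertible generation process. *ICML*.
- Donoho, D.; Liu, R. 1991. Geometrizing rates of convergence, II. *Ann. Statist.* 19.
- Gassiat, E.; Le Corff, S.; Lehéricy, L. 2020. Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. *JMLR* 21.
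- Ghahramani, Z.; Jordan, M. 1997. Factorial hidden Markov models. *Machine Learning* 29.
- Han, Y.; Jiang, T.; Wu, Y. 2024. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. *COLT*.
- Hörmander, L. 1990. *An Introduction to Complex Analysis in Several Variables*, 3rd ed.
- Hu, Y.; Shum, M. 2012. Nonparametric identification of dynamic models with unobserved state variables. *J. Econometrics* 171.
- Hyvärinen, A.; Morioka, H. 2017. Nonlinear ICA of temporally dependent stationary sources. *AISTATS*.
- Li, Z.; et al. 2025. Online time series forecasting with theoretical guarantees. *NeurIPS*. arXiv:2510.18281.
- Lippe, P.; et al. 2022. CITRIS: Causal identifiability from temporal intervened sequences. *ICML*.
- Moitra, A.; Saks, M. 2013. A polynomial time algorithm for lossy population recovery. *FOCS*.
- Pham, Q.; et al. 2023. Learning fast and slow for online time series forecasting. *ICLR*.
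- Polyanskiy, Y.; Suresh, A.; Wu, Y. 2017. Sample complexity of population recovery. *COLT*.
- Ransford, T. 1995. *Potential Theory in the Complex Plane*.
- Smolyak, S. 1963. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.* 4.
- Walsh, J. 1969. *Interpolation and Approximation by Rational Functions in the Complex Domain*, 5th ed.
- Watson, M. 1986. Univariate detrending methods with stochastic trends. *J. Monetary Economics* 18.
- Yao, W.; Chen, G.; Zhang, K. 2022. Temporally disentangled representation learning. *NeurIPS*.

## A. Related Works

### Causal Representation Learning

Temporal dependence identifies invertibly mixed sources under variability conditions (Hyvärinen and Morioka 2017; Yao, Chen and Zhang 2022). CITRIS uses interventions with observed targets (Lippe et al. 2022). Our hidden-reset model is taken from Cai et al. (2025). Chen et al. (2024) and Li et al. (2025) allow more general dynamics than we do, under the recoverability and injectivity conditions described in Section 1. Theorem 1 has no condition on the observation channel.

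### Hidden Markov Models

Model (1) is a nonparametric factorial hidden Markov model (Ghahramani and Jordan 1997). Alexandrovich, Holzmann and Leister (2016) identify finite full-rank chains with distinct emissions. Gassiat, Le Corff and Lehéricy (2020) treat general state spaces with additive i.i.d. noise. Balsells-Rodas et al. (2026) treat finitely many regimes with lagged dependence. Our setting allows arbitrary state spaces together with an arbitrary hidden nuisance process that resets.

### Trend Extraction and Polynomial Methods

Beveridge and Nelson (1981) define a random-walk trend as a long-horizon forecast. Watson (1986) shows that this one-sided estimate is shared by different linear decompositions. Equation (6) and Theorem 3(2) are nonlinear counterparts for a stationary long-term state.

Our lower bound follows the duality between linear estimators and two-point tests (Donoho and Liu 1991). Moitra and Saks (2013) and Polyanskiy, Suresh and Wu (2017) combine such duality with complex analysis for population recovery. Lemma 1 is an approximation result of the type studied by Walsh (1969), proved by the standard $\bar\partial$ method. The truncation in (5) is due to Smolyak (1963). The use of universal coding to predict hidden Markov processes is as in Han, Jiang and Wu (2024).

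## B. Proof

### B.1 Preliminaries

Besides Runge's theorem, Pinsker's inequality and the Hahn–Banach theorem, we use the following classical facts.

- **Maximum principle** (Ransford 1995, §3.6). Let a subharmonic function be bounded above on a bounded domain. If its upper limit is at most $0$ at all but finitely many boundary points, then it is at most $0$.
- **Hörmander's estimate** (1990, Theorem 4.4.2). Let $\phi$ be continuous and subharmonic on $\mathbb D$. If $\int_{\mathbb D}|f|^2e^{-\phi}<\infty$, then $\bar\partial w=f$ has a solution with $\int_{\mathbb D}|w|^2e^{-\phi}\le4\int_{\mathbb D}|f|^2e^{-\phi}$.
- **Bernstein's and Markov's inequalities.** If $\deg p\le H$, then $\sup|p'|\le(H/r_0)\sup|p|$ on a disc of radius $r_0$, and $\sup|p'|\le H^2\sup|p|$ on $[-1,1]$.

The pair $(D_t,\varepsilon_t)$ again satisfies (2). In operator arguments we therefore absorb the noise into $D$ and write $X_t=g(S_t,D_t)$.

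Operators act on bounded measurable functions of $(s,d)$ with the supremum norm. Let $T=K\otimes P$, and let

$$\Pi h(s,d)=\int h(s,d')\,\pi(dd').$$

Let $M_f$ be multiplication by $f\circ g$, and let $\tilde M_\varphi$ be multiplication by $\varphi(\mu_s)$. The projection $\Pi$ commutes with $T$ and $\tilde M_\varphi$. Since $\Pi M_f\Pi h=\mu_s(f)\,\Pi h$, every monomial satisfies

$$\tilde M_\varphi\Pi=\Pi M_{f_1}\Pi\cdots M_{f_j}\Pi.\tag{7}$$

Coupling at the first reset shows that $P^k(d,\cdot)$ is within total variation distance $\rho^k$ of $\pi$. Hence $\|T^k(I-\Pi)\|\le2\rho^k$. For every polynomial $p$,

$$p(T)-\Pi=(p(K)-I)\Pi+p(T)(I-\Pi),\qquad\|p(T)(I-\Pi)\|\le2|p|_F.\tag{8}$$

In an $\eta$-slow model $\|K-(1-\eta)I\|\le\eta$, so

$$\|p(T)-\Pi\|\le|p-1|_G+2|p|_F.\tag{9}$$

### B.2 Proof of Theorem 1

By A1 and Runge's theorem, there are polynomials $p_N$ that converge uniformly to $1$ on a neighbourhood of $\Lambda$ and to $0$ on a neighbourhood of $F$. The holomorphic functional calculus gives $p_N(K)\to I$ in norm, and Cauchy's estimates give $|p_N|_F\to0$. By (8), $p_N(T)\to\Pi$ in both models.

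Let $\gamma$ be the stationary law of $(S_t,D_t)$. If $W$ is a product of operators $T$ and $M_f$, then $\gamma(W1)$ is the expectation of a product of functions of the observations. It is therefore the same in both models. Passing to the limit, this remains true when $W$ also contains factors $\Pi$.

Now consider the expectation of a product of monomials of $L_{t_0-k},\dots,L_{t_0}$, functions of $X_{t_0},\dots,X_{t_1}$, and monomials of $L_{t_1},\dots,L_{t_1+k}$. It equals

$$\gamma\Big(\big[\tilde M_{\varphi_{-k}}T\cdots T\tilde M_{\varphi_0}\big]\big[M_{f_{t_0}}T\cdots TM_{f_{t_1}}\big]\big[\tilde M_{\psi_0}T\cdots T\tilde M_{\psi_k}\big]1\Big).$$

We have $\gamma\Pi=\gamma$ and $\Pi1=1$, and $\Pi$ commutes with every factor in the outer brackets. So each $\tilde M$ can be replaced by $\tilde M\Pi$. By (7), the result involves only $T$, $\Pi$ and operators $M_f$, and it agrees in the two models. The monotone class theorem gives equality of the joint laws. Taking $t_1=t$ and letting $t_0\to-\infty$ gives the online posterior. ∎

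### B.3 Proof of Theorem 2

By A2 and A3, the map $(s,d)\mapsto(\mu_s,g(s,d))$ is a Borel injection, so it has a Borel inverse on its image. Thus $(L_t,X_t)$ is a stationary Markov chain. Theorem 1 identifies the law of $(L_0,X_0,X_1,L_1)$ and hence the law of this chain.

We can therefore realise both models on one probability space with the same process $(L_t,X_t)$. Then $S'_t=h_s(S_t)$ with $h_s$ invertible up to null sets, and $D'_t=k(S_t,D_t)$ for a measurable $k$. Moreover, $(S_0,S_1,D_0)$ and $(S'_0,S'_1,D'_0)$ generate the same σ-field.

Compute the law of $D'_1$ given this σ-field in each model. We obtain $A(S_0,D_0)=B(S_1,D_0)$ almost surely, where

$$A(s,d)=P'(k(s,d),\cdot),\qquad B(s,d)=k(s,\cdot)_*P(d,\cdot).$$

By (3), the law of $(S_0,S_1)$ dominates $1-\eta$ times the law of $(S_0,S_0)$. Hence $A=B$ holds $\gamma$-almost everywhere, and $A(S_0,D_0)=A(S_1,D_0)$ almost surely.

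By independence and ergodicity, $A(S_0,d)$ is almost surely constant for $\pi$-almost every $d$. By A4, so is $k(S_0,d)$. Thus $D'_t=h_d(D_t)$. Exchanging the two models gives the inverse of $h_d$. ∎

### B.4 Proof of Theorem 3

**Part 1.** In the first model, $X_t=S_t$ is a sign that flips with probability $\theta/2\le\eta$, and $D$ is constant. In the second, $S$ is constant and $X_t=D_t$ is a sign that is redrawn uniformly at each reset and otherwise kept. Both observed processes are stationary Markov chains that flip with probability $\theta/2$.

**Part 2.** Let $S_t$ be a sign that flips with probability $\eta$, and put $\lambda=1-2\eta$. We define two models, indexed by $\sigma=\pm1$.

The short-term state runs in cycles. A new cycle begins at every reset and whenever the previous one ends. With probability $1/2$, a cycle has one step and outputs $X_t=S_t$. Otherwise it draws uniform signs $\xi,\xi'$ and, according to a fair coin, outputs over three steps

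$$(\xi S_t,\ \xi'S_{t+1},\ \sigma\xi\xi')\qquad\text{or}\qquad(\xi,\ \xi'S_{t+1},\ -\sigma\xi\xi'S_{t+2}).$$

The state $D_t$ records these draws and the position in the cycle. In both models, $\mu_s$ has mean $cs$, where $c>0$ is the probability of being in a one-step cycle.

Condition on $S$ and on the pattern of cycles. Different cycles are then independent. An interrupted triple outputs independent uniform signs. A complete triple has law

$$\tfrac18\big(1+\sigma x_1x_2x_3\,S_{t+1}(S_t-S_{t+2})/2\big).$$

The middle states of complete triples are conditionally independent given the other values of $S$, and each appears in only one such factor. Also,

$$(S_t-S_{t+2})\,\mathbb E[S_{t+1}\mid S_t,S_{t+2}]=0.$$

Averaging over the middle states removes $\sigma$, so the models are observationally equivalent.

Finally consider $\mathbb E[S_0X_{-2}X_{-1}X_0X_1]$. A pattern contributes only if it covers these four times exactly by one-step cycles and complete triples. There are three cases.

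- Four one-step cycles contribute a value independent of $\sigma$.
- A triple followed by one step contributes $\sigma(\lambda^2-\lambda^2)/2=0$.
- One step followed by a triple contributes $\sigma(\lambda-\lambda^3)/2\ne0$.

The last pattern has positive probability, so the expectation depends on $\sigma$. ∎

### B.5 Proof of Lemma 1

Extend $u$ to $\mathbb C\setminus\{1\}$ by $0$ on $F\cup G$ and by $1$ outside $\mathbb D$. The extension is continuous, invariant under conjugation, and subharmonic on $\mathbb D$. Fix $c\in(b,\omega)$, and let $x^*$ attain the maximum in (4).

**A separating curve.** Let $W$ be the component of $\{u>c\}$ containing $x^*$. If $W\subset\mathbb D$, then $u=c$ on $\partial W\setminus\{1\}$, which contradicts the maximum principle. So $W$ contains the exterior of $\mathbb D$.

Join $x^*$ to $2$ by a polygonal path in $W$. Since $W$ is symmetric, we may reflect the path into the closed upper half-plane. Close it with its mirror image. The resulting polygon lies in $W$ and misses $F\cup G$. Along its upper half, $\arg z$ changes by $0$, while $\arg(z-1+\eta)$ changes by a half-turn. With a suitable orientation, its winding number is therefore $0$ on $F$ and $1$ on $G$.

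Mollifying the winding number gives a smooth compactly supported function $\chi$. It equals $0$ near $F$ and $1$ near $G$, and $\bar\partial\chi$ is supported in $\{u>c\}$.

**A holomorphic correction.** Hörmander's estimate with weight $2Nu$ gives $w_N$ with $\bar\partial w_N=\bar\partial\chi$ and

$$\int_{\mathbb D}|w_N|^2e^{-2Nu}\le Ce^{-2cN}.$$

The function $h_N=\chi-w_N$ is holomorphic on $\mathbb D$. Let $U\subset\mathbb D$ be an open neighbourhood of $F$ on which $\chi=0$ and $u<c-b$. The mean value inequality gives the following bounds, with constants depending on the compact set:

- $|h_N|\le Ce^{(1-b)N}$ on compact subsets of $\mathbb D$;
- $|h_N-1|\le Ce^{-bN}$ on compact subsets of $\operatorname{int}G$;
- $|h_N|\le Ce^{-bN}$ on compact subsets of $U$.

**Passage to polynomials.** For a small fixed $\delta>0$, the map $\psi(z)=(1-\delta)z+\delta(1-\eta)$ sends $\overline{\mathbb D}$ into $\mathbb D$, $G$ into $\operatorname{int}G$, and $F$ into $U$. So $h_N\circ\psi$ satisfies the three bounds on concentric discs slightly larger than $\overline{\mathbb D}$, $G$ and $F$.

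Its Taylor polynomial at $0$ of degree $C(N+1)$, for $C$ large, approximates it within $e^{-N}$ on a fixed disc of radius greater than $1$. This polynomial satisfies the same three bounds on slightly enlarged discs. Cauchy's estimates turn these into bounds on $|\cdot|_{\mathbb D}$, $|\cdot|_G$ and $|\cdot|_F$. Taking real parts of the coefficients does not increase these norms, because the centres are real. ∎

### B.6 Proofs of Theorem 4 and Proposition 1

**Theorem 4.** By Lemma 1 and (9),

$$\sum_{l\ge0}q_l(T)=\Pi,\qquad\|q_l(T)\|\le Ce^{-bl},\qquad|q_l|_{\mathbb D}\le Ce^{(1-b)l}.$$

By the Markov property, the conditional expectation of $\Phi_t$ given the states up to time $t$ is

$$\sum_{l_1+\dots+l_j\le N}\big(q_{l_1}(T)M_{f_1}\cdots q_{l_j}(T)M_{f_j}1\big)(S_t,D_t).$$

By (7), the unrestricted sum equals $y_t$. At most $(l+1)^{j-1}$ index vectors have sum $l$. Therefore

$$\big|\mathbb E[\Phi_t\mid X_{1:t}]-y_t^*\big|\le C(N+1)^je^{-bN},\qquad\|\Phi_t\|_\infty\le C(N+1)^je^{(1-b)N}.$$

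The label depends only on $X_{t:t+H}$, where $H\le C(N+1)\le n$ for large $n$. Let $r_t$ be the expected KL divergence between the true and forecast laws of $X_{t+1:t+H}$ given $X_{1:t}$. Expand each $r_t$ by the chain rule. Every one-step divergence appears at most $H$ times, so $\sum_{t\le n}r_t\le Hr$. Pinsker's inequality gives

$$\mathbb E\big(\hat y_t-\mathbb E[\Phi_t\mid X_{1:t}]\big)^2\le2\|\Phi_t\|_\infty^2\,r_t.$$

Since $n/r\le e^{2N}\le e^2n/r$, we conclude that

$$\operatorname{Reg}_n\le C(N+1)^{2j+1}e^{-2bN}\big(n+re^{2N}\big)\le C'ne^{-2aN}\le C'n^{1-a}r^a.\qquad∎$$

**Proposition 1.** Let $p(z)=1-(1-z^k)^J=\sum_lc_lz^l$, and set

$$\Phi_t=\sum_{l_1,\dots,l_j}\prod_{i=1}^jc_{l_i}f_i(X_{t+l_1+\dots+l_i}).$$

Its conditional expectation given the states up to time $t$ is $p(T)M_{f_1}\cdots p(T)M_{f_j}1$. We have $\|p(T)\|\le2^J$, $|p|_F\le2^J\rho^k$ and

$$I-p(K)=(I+K+\dots+K^{k-1})^J(I-K)^J.$$

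Put $h_{j+1}=1$, so that $\Pi M_{f_i}h_{i+1}=h_i$. By (8),

$$\|p(T)M_{f_i}h_{i+1}-h_i\|_\infty\le k^J\|(K-I)^Jh_i\|_\infty+2^{J+1}\rho^k.$$

Telescope over $i$. The $i$-th error is multiplied by at most $2^{J(i-1)}$, which gives the claim. ∎

### B.7 Optimality of the Horizon Weights

**Lemma 2 (Confusable Correlations).** *Let $0<2\eta<\theta<1$, $0<\kappa\le1/2$, $0<\delta<1$ and $H\ge1$. Put $\eta'=\eta(1-\kappa)/(1-\eta\kappa)$. There are $\alpha_0,\dots,\alpha_H,\beta_0,\dots,\beta_H\in[-1,1]$ with $\alpha_0\ge c\,\delta^{\omega+\kappa}/H$ and*

$$\Big|\sum_{j=0}^k\binom kj\eta'^j(1-\eta')^{k-j}\alpha_j-\rho^k\beta_k\Big|\le\delta\qquad(0\le k\le H).\tag{10}$$

*The constant $c>0$ depends only on $\eta$ and $\theta$.*

*Proof.* Define $G'\subset G$ and $u'$ with $\eta'$ in place of $\eta$. Note that $\eta'\ge\eta/2$. The harmonic function

$$u_{G'}(z)=\frac{\eta'}{1-\eta'}\cdot\frac{1-|z|^2}{|1-z|^2}\tag{11}$$

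equals $1$ on $\partial G'$ and $0$ on $\partial\mathbb D$, apart from the point $1$. It lies in $[0,1]$ on $\mathbb D\setminus G'$. On $G\setminus\{1\}$ it is at least

$$\frac{\eta'}{1-\eta'}\cdot\frac{1-\eta}{\eta}=1-\kappa.$$

The maximum principle gives $u'\le1-u_{G'}$ outside $G'$, so $u'\le\kappa$ on $G\setminus\{1\}$. A second application gives $u'\le u+\kappa$. Hence $u'\le\omega+\kappa$ on $[\rho,1-2\eta']$.

Let $\tau$ be the minimum of

$$|p-1|_{G'}+|p|_F+\delta|p|_{\mathbb D}$$

over real polynomials of degree at most $H$, and let $p$ attain it. Bernstein's inequality gives $|p'|\le CH\tau$ on $F\cup G'$ and $|p'|\le CH\tau/\delta$ on $\overline{\mathbb D}$. The maximum principle for $\log|p'|$ then gives $|p'|\le CH\tau\,\delta^{-u'}$. Integrating along the real segment between the discs,

$$1-\tau\le|p(1-2\eta')-p(\rho)|\le CH\tau\,\delta^{-\omega-\kappa}.$$

Thus $\tau\ge c\,\delta^{\omega+\kappa}/H$.

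Give triples of real polynomials of degree at most $H$ the norm $|p_1|_{G'}+|p_2|_F+\delta|p_3|_{\mathbb D}$. Then $\tau$ is the distance from $(1,0,0)$ to the diagonal. By Hahn–Banach, there are functionals with $\lambda_1+\lambda_2+\lambda_3=0$ and $\lambda_1(1)=\tau$ such that

$$|\lambda_1(p)|\le|p|_{G'},\qquad|\lambda_2(p)|\le|p|_F,\qquad|\lambda_3(p)|\le\delta|p|_{\mathbb D}.$$

Set $\alpha_j=\lambda_1\big(((z-1+\eta')/\eta')^j\big)$ and $\beta_k=-\lambda_2\big((z/\rho)^k\big)$. Then $\alpha_0=\tau$, and the left side of (10) equals $|\lambda_3(z^k)|\le\delta$. ∎

### B.8 Proof of Theorem 5

**Upper bound.** Each model in $\mathcal M_m$, $m\ge2$, is a hidden Markov model described by $m^2+3m$ probabilities. Round every probability up to a multiple of $1/(mn)$ and renormalise each probability vector. No entry decreases by more than a factor $1+1/n$. A joint path of length $2n$ involves $4n$ entries, so no string probability decreases by more than a factor $e^4$.

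The uniform mixture $\hat{\mathbb P}$ of all rounded models therefore satisfies

$$\operatorname{KL}(\mathbb P\|\hat{\mathbb P})\le(m^2+3m)\log(mn+1)+4.$$

If $\theta>2\eta$, Theorem 4 gives regret $n^{1-a+o(1)}$ for every $a<\omega$.

If $\theta\le2\eta$, the two models of Theorem 3(1) have $y_t^*=X_t$ and $y_t^*=0$. Since $(\hat y_t-X_t)^2+\hat y_t^2\ge1/2$, one of them has regret at least $n/4$. The estimate $\hat y_t=0$ has regret at most $n$.

It remains to prove the lower bound when $\theta>2\eta$. For large $n$, apply Lemma 2 with

$$\kappa=1/\log n,\qquad H=\lceil3\log n/(\eta\kappa)\rceil,\qquad\delta=n^{-1/2}.$$

**Step 1: Two models.** For $i=1,2$ there is a signed measure $\sigma_i$ on $[-1,1]$, with at most $H+2$ atoms and total absolute mass at most $H^4$, such that

$$\int v^k\,d\sigma_i(v)=\mathbf 1\{k=i\}\qquad(0\le k\le H).\tag{12}$$

Indeed, by Markov's inequality, the coefficient of $v^i$ is a functional of norm at most $H^4$ on polynomials of degree at most $H$. The dual unit ball is the convex hull of the signed point evaluations, and Carathéodory's theorem bounds the number of atoms.

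The short-term state consists of a sign $\xi$ and an age $e$. A reset draws $\xi$ uniformly and sets $e=0$. Otherwise $e$ increases by one, capped at $H+1$.

The long-term state consists of a type, a sign $\zeta$ and a counter $J$. At each step it does one of three things:

- With probability $\eta\kappa$ it *regenerates*: it draws a new type and a uniform $\zeta$, and sets $J=0$.
- With probability $\eta(1-\kappa)$ the counter increases by one, capped at $H+1$.
- Otherwise it stays unchanged.

This chain is $\eta$-slow. Given the states, the observations are independent signs with means $\zeta_tA_t/2$, where $A$ is given in the table. The last column defines a signed measure $\Sigma$ on the non-null types.

| Type | $A$ | $\Sigma$ |
|---|---|---|
| null | $0$ | |
| slow $(0,v)$ | $v\mathbf 1\{J=0\}$ | $\alpha_0\,\sigma_2$ |
| slow $(j,v,v')$, $1\le j\le H$ | $v\mathbf 1\{J=0\}+v'\mathbf 1\{J=j\}$ | $\alpha_j\,\sigma_1\otimes\sigma_1$ |
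| fast $(k,v)$, $1\le k\le H$ | $\xi\,(v\mathbf 1\{J=0,e=0\}+\mathbf 1\{e=k\})$ | $-(\beta_k/\theta)\,\sigma_1$ |

By (12), $\Sigma$ has total mass zero. Its total absolute mass is at most $Z=3H^9/\theta$. Write $\Sigma=\Sigma^+-\Sigma^-$ for its Jordan decomposition.

Model $\pm$ gives the non-null types the weights $\Sigma^\pm/Z$. The null type receives the remaining weight, which is the same in both models and at least $1/2$. The two type laws thus differ by $\Sigma/Z$. Each model has $O(H^5)=O(\log^{10}n)$ states, so both lie in $\mathcal M_{m_n}$. Denote their laws by $\mathbb P^\pm$.

**Step 2: Independent blocks.** Condition on the regeneration times, which have the same law in both models. They cut time into blocks, each starting at a regeneration. Types, signs $\zeta$ and counter paths are independent across blocks. Within a block, $J$ starts at $0$ and increases with probability $\eta'$ per step.

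The law of $X$ is determined by the moments

$$\mathbb E\prod_{t\in B}X_t=2^{-|B|}\,\mathbb E\prod_{t\in B}\zeta_tA_t$$

over finite sets $B$. Averaging over $\zeta$ gives zero unless $B$ meets each block in an even number of times. Suppose it does, and condition also on the types and counters.

List the elements of $B$ that lie in fast blocks in increasing order, and pair them consecutively. Each pair lies within one block. Averaging over $\xi$ gives zero if a reset separates the members of some pair. A pair $t<t'$ in a block of fast type $(k,v)$ therefore contributes the factor

$$v\,\mathbf 1\{t'=t+k,\ J_t=0,\ \text{a reset at }t,\ \text{no reset in }(t,t']\}.\tag{13}$$

This involves only reset indicators inside that block. The moments thus factorise, and the blocks of observations are independent.

**Step 3: The observed laws are close.** Take a block of length at most $H$, with positions numbered from $0$, and a nonempty even set $B$ of positions. The difference between its moments in the two models is obtained by integrating over types against $\Sigma/Z$. The dependence on the amplitudes is as follows.

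- Type $(0,v)$ gives a multiple of $v^{|B|}$.
- Type $(j,v,v')$ gives a combination of terms $v^lv'^{|B|-l}$.
- A fast type gives a multiple of $v^{|B|/2}$, by (13).

By (12), the difference vanishes unless $|B|=2$. For $B=\{i,i+k\}$ it equals

$$\frac{(1-\eta')^i}{4Z}\Big[\sum_{j=0}^k\binom kj\eta'^j(1-\eta')^{k-j}\alpha_j-\frac{\beta_k}{\theta}\,\theta\rho^k\Big].$$

By (10), this is at most $\delta/(4Z)$ in absolute value.

Because of the null type, both block laws have density at least $1/2$ with respect to the uniform law. By Parseval's identity, their KL divergence is at most

$$\chi^2\le2\binom H2\Big(\frac{\delta}{4Z}\Big)^2\le\frac1{16n}.$$

At most $n$ blocks meet $\{1,\dots,n\}$. The probability that one of them is longer than $H$ is at most $(n+H)(1-\eta\kappa)^H=O(n^{-2})$. On that event the conditional divergence for $X_{1:n}$ is at most $n\log3$, since all emission probabilities lie in $[1/4,3/4]$. By convexity, the laws of $X_{1:n}$ satisfy, for large $n$,

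$$\operatorname{KL}(\mathbb P^+\|\mathbb P^-)\le1/8,\qquad\operatorname{TV}(\mathbb P^+,\mathbb P^-)\le1/4.\tag{14}$$

**Step 4: The long-term levels differ.** The level $y_t$ equals $\zeta_tA_t/2$ for slow types and $0$ for the others. Put $V^\pm=\mathbb E^\pm[y_tX_t]=\mathbb E^\pm[y_t^2]$.

In stationarity the type is independent of $J$, and $J=0$ with probability $\kappa$. By (12), only the types $(0,v)$ contribute to $V^+-V^-$. Since $\delta^\kappa=e^{-1/2}$,

$$\Delta:=V^+-V^-=\frac{\kappa\alpha_0}{4Z}\ge\frac{c\,n^{-\omega/2}}{(\log n)^{21}}.$$

**Step 5: A good learner would distinguish the models.** By convexity, we may assume that the learner is deterministic and that $|\hat y_t|\le1$. Let $\mathcal R$ be the larger of its two regrets. Define two functions of $X_{1:n}$ by

$$U^\pm=\frac1{n-H}\sum_{t=H+1}^n\mathbb E^\pm[\hat y_tX_t\mid X_{1:t-H}].$$

Within any $H$ steps, both a regeneration and a reset occur, except with probability at most $2n^{-3}$. Therefore

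$$\mathbb E^\pm[y_t^*X_t\mid X_{1:t-H}]=\mathbb E^\pm[y_tX_t\mid X_{1:t-H}]=V^\pm+O(n^{-3}).$$

By Cauchy–Schwarz,

$$\mathbb E^\pm|U^\pm-V^\pm|\le\sqrt{\mathcal R/(n-H)}+O(n^{-3}).$$

Pinsker's inequality, the chain rule and (14) give, as in Appendix B.6,

$$\mathbb E^+|U^+-U^-|\le\sqrt{2H\operatorname{KL}(\mathbb P^+\|\mathbb P^-)/(n-H)}=O\big(\sqrt{H/n}\big).$$

On the other hand, $|U^--V^+|+|U^--V^-|\ge\Delta$ pointwise. Integrating against the common part of the two laws and using (14),

$$\tfrac34\Delta\le\mathbb E^+|U^--V^+|+\mathbb E^-|U^--V^-|\le2\sqrt{\mathcal R/(n-H)}+O\big(\sqrt{H/n}\big).$$

Since $\omega<1$, the last term is $o(\Delta)$. Hence

$$\mathcal R\ge c\,n\Delta^2\ge c'\,n^{1-\omega}/(\log n)^{42}.\qquad∎$$

### B.9 Size of the Exponent

Let $u_F(z)=\log|z|/\log\rho$, and define $u_G$ by (11) with $\eta$ in place of $\eta'$. Comparing boundary values gives

$$1-u_F-u_G\le u\le1-\max(u_F,u_G)\qquad\text{on }\mathbb D\setminus(F\cup G).$$

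As $\theta\downarrow2\eta$, the interval in (4) shrinks to the point $1-2\eta$, where $u_G=1$. Hence $\omega\to0$.

For $\theta\le1/2$ and $x$ in that interval, $u_F(x)\asymp(1-x)/\theta$ and $u_G(x)\asymp\eta/(1-x)$, with absolute constants. Minimising their sum over $2\eta\le1-x\le\theta$ gives $1-\omega\asymp\sqrt{\eta/\theta}$. ∎
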